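\documentclass[11pt]{article}
\usepackage[a4paper,margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\KL}{D}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathcal R}
\newcommand{\ind}{\mathbf 1}
\title{Linear-Time Minimax Prediction for Stationary Renewal Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle
\begin{abstract}
Chen and Ma showed that the minimax Kullback--Leibler rate $n^{-1/2}$ for
predicting a stationary binary renewal process can be attained in $O(n^3)$
arithmetic operations. We give a short proof of their theorem, including
its explicit bound at every sample size, with no dynamic program. At age
$j$ we estimate the hazard by $(2c+1)/(2r+j+2)$, where $r$ earlier gaps
reached that age and $c$ of them ended there. The likelihood ratios of
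these estimates telescope across ages. Their average over suffixes has
risk at most $[2\sqrt n+\log(n+2)]/(n+1)$ and is computed exactly in one
pass, using $O(n)$ arithmetic operations.
\end{abstract}

\section{Problem and contribution}
Let $\mu$ be a law on the positive integers with finite mean $m_\mu$ and
tail $R_\mu(j)=\sum_{i\ge j}\mu(i)$. The associated stationary renewal
process is a binary sequence $X_1,X_2,\ldots$ whose first one is at
position $a$ with probability $R_\mu(a)/m_\mu$. The distances between
successive ones, called gaps, have law $\mu$ and are independent of each
other and of that position. Write $\R$ for the class of these processes.
A predictor $q_n$, which does not know $\mu$, has risk
\[
 {\cal L}_n(P,q_n)=
 \E_P\KL\bigl(P(X_{n+1}\in\cdot\mid X_1^n)\,\|\,q_n(\cdot\mid X_1^n)\bigr),
\]
measured in nats.

The minimax risk over $\R$ has order $n^{-1/2}$ by Han, Jiang, and Wu
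\cite[Theorem 4]{hjw24}, who left efficient prediction open. Chen and Ma
\cite[Theorem 1]{cm26} settled that question. With $p(s)$ the number of
partitions of $s$, where $p(0)=1$, and
\begin{equation}
 M_k=1+\sum_{s=0}^{k-1}(k-s)p(s),                     \label{eq:M}
\end{equation}
they obtain risk at most $[\log M_{n+1}+\log(n+2)]/n$ using $O(n^3)$
arithmetic operations, $O(n^2)$ stored integers, and polynomial bit time.
Most of their proof is spent computing the conditionals of a code defined
on complete words. We instead define a code by its conditionals, so that
only counting is left to the algorithm.

Given $x_1^n$, let $j-1$ be its number of trailing zeros. For
$j\le t\le n$, consider the gaps with both endpoints among the last $t$
symbols. Let $r^{(t)}$ of them have length at least $j$, and $c^{(t)}$
have length exactly $j$. Put
\begin{equation}
 q_n(1\mid x_1^n)=\frac1{n+1}\left(\sum_{t=0}^{j-1}\frac1{n+2-t}
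       +\sum_{t=j}^n\frac{2c^{(t)}+1}{2r^{(t)}+j+2}\right)
 \label{eq:q}
\end{equation}
and $q_n(0\mid x_1^n)=1-q_n(1\mid x_1^n)$.

\begin{theorem}\label{thm:main}
For every $n\ge1$, the deterministic rational-valued predictor
\eqref{eq:q} satisfies
\[
 \sup_{P\in\R}{\cal L}_n(P,q_n)
 \le\frac{\min\{2\sqrt n,\ \log M_{n+1}\}+\log(n+2)}{n+1}.
\]
It can be evaluated exactly with $O(n)$ arithmetic operations, $O(1)$
stored integers, and $O(n^2\log^2(n+1))$ bit operations.
\end{theorem}

Each of the statistical and computational bounds of Chen and Ma quoted
above follows. Our proof is self-contained; the lower bound of
\cite{hjw24} is needed only to call the rate optimal. The new step is the
term $j$ in the denominator of \eqref{eq:q} and the cancellation it
produces in Lemma~\ref{lem:telescope}. Add-half estimation and suffix
averaging are existing methods, discussed in Section~\ref{sec:prior}.

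\section{Classical hazard likelihoods}\label{sec:hazard}
In a binary word $x$, each position after the first one has an
\emph{age}: its distance from the nearest one strictly to its left. Let
$r_j$ be the number of positions of age $j$, of which $c_j$ carry a one
and $z_j$ carry a zero. A position of age $j+1$ comes immediately after a
zero of age $j$. Hence, for a word of length $N$,
\begin{equation}
 r_{j+1}\le z_j,\qquad \sum_jr_j\le N-1,\qquad r_N=0.   \label{eq:counts}
\end{equation}
For a sequence of hazards $h_j\in[0,1]$, the likelihood of the symbols
after the first one is
\[
 \Lambda_h(x)=\prod_jh_j^{c_j}(1-h_j)^{z_j}.
\]
We take $0^0=1$, so $\Lambda_h(x)=1$ for the all-zero word.

Write $[b]_k=b(b+2)\cdots(b+2k-2)$ and $[b]_0=1$. The following
inequality is standard in the analysis of the Krichevsky--Trofimov
estimator \cite{kt81}; see \cite{dmpw81,cs04}.

\begin{lemma}[Classical Bernoulli bound]\label{lem:kt}
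For $h\in[0,1]$, integers $c,z\ge0$, and $r=c+z$,
\[
 h^c(1-h)^z\le\frac{[1]_c[1]_z}{[1]_r}.
\]
\end{lemma}
\begin{proof}
Let $g(k)=\log\bigl([1]_k/(2k/e)^k\bigr)$, so $g(0)=0$. The increments
\[
 g(k)-g(k-1)=\log(2k-1)-\int_{k-1}^k\log(2u)\,du
 =-\frac12\int_0^1\log\Bigl(1-\frac{v^2}{(2k-1)^2}\Bigr)dv
\]
decrease in $k$. Thus $g(r)\le g(c)+g(z)$, which rearranges to
$c^cz^z/r^r\le[1]_c[1]_z/[1]_r$. The left side is the maximum of
$h^c(1-h)^z$.
\end{proof}

\section{Age-dependent smoothing}
Define a law $Q_N$ on $\{0,1\}^N$ one symbol at a time. For a prefix $u$
of length $0\le t<N$, set
\begin{equation}
 Q_N(1\mid u)=
 \begin{cases}
  \dfrac1{N+1-t},&u=0^t,\\[3mm]
  \dfrac{2c+1}{2r+j+2},&\text{otherwise}.
 \end{cases}                                           \label{eq:code}
\end{equation}
In the second case $j$ is the age of the next position, and $r=r_j$,
$c=c_j$ are counted in $u$. Equivalently, $r$ and $c$ count the completed
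gaps in $u$ of length at least $j$ and exactly $j$. All these
probabilities lie strictly between zero and one. With $N=n+1$, formula
\eqref{eq:q} reads
\begin{equation}
 q_n(\cdot\mid x_1^n)=\frac1N\sum_{t=0}^nQ_N(\cdot\mid x_{n-t+1}^n),
 \label{eq:average}
\end{equation}
where each suffix, including the empty one, is used as a prefix for $Q_N$.

\begin{lemma}[Telescoping bound]\label{lem:telescope}
For every $x\in\{0,1\}^N$ and every hazard sequence $h$,
\[
 \frac{\Lambda_h(x)}{Q_N(x)}\le(N+1)\prod_{j}\Bigl(1+\frac{2r_j}j\Bigr).
\]
\end{lemma}
\begin{proof}
The first case of \eqref{eq:code} gives mass $1/(N+1)$ to each location
of the first one, and also to the all-zero word. At age $j$, after $c$
ones and $z$ zeros at that age, the second case gives numerator $2c+1$
to a one and $2z+j+1$ to a zero, over the denominator $2(c+z)+j+2$.
Grouping positions by age,
\[
 Q_N(x)=\frac1{N+1}\prod_{j=1}^{N-1}
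          \frac{[1]_{c_j}[j+1]_{z_j}}{[j+2]_{r_j}}.
\]
Put $F_j(k)=[j]_k/[1]_k$. This is nondecreasing in $k$, and
$F_{j+2}(k)=(1+2k/j)F_j(k)$. Lemma~\ref{lem:kt} and then
$z_j\ge r_{j+1}$ give
\[
 \frac{\Lambda_h(x)}{(N+1)Q_N(x)}
 \le\prod_{j=1}^{N-1}\frac{F_{j+2}(r_j)}{F_{j+1}(z_j)}
 \le\prod_{j=1}^{N-1}\Bigl(1+\frac{2r_j}j\Bigr)
                       \frac{F_j(r_j)}{F_{j+1}(r_{j+1})}.
\]
The last ratios telescope to $F_1(r_1)/F_N(0)=1$.
\end{proof}

An unfinished final gap needs no separate treatment. Its only effect is
to make one of the inequalities $r_{j+1}\le z_j$ strict.

Lemma~\ref{lem:telescope} already gives the right order. The $r_j$ are
nonincreasing, so $r_j\le N/j$, and the logarithm of the product is at
most $\int_0^\infty\log(1+2N/u^2)\,du=\pi\sqrt{2N}$. The next two lemmas
serve only to obtain the constants in Theorem~\ref{thm:main}.

\subsection{Two explicit estimates}
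Set
\[
 \gamma_k=1+\frac2{2\sqrt k-1},\qquad
 \Gamma_s=\gamma_1\cdots\gamma_s,\qquad \Gamma_0=1.
\]
\begin{lemma}[Product bound]\label{lem:product}
If nonnegative integers $r_1,r_2,\ldots$ have sum $s$, then
$\prod_j(1+2r_j/j)\le\Gamma_s$.
\end{lemma}
\begin{proof}
Use induction on $s$, the case $s=0$ being trivial. Among the indices
with $r_i>0$, choose $i$ maximizing $L=i+2r_i$. Every nonzero $r_j$ is
at most $\lfloor(L-j)/2\rfloor$, so
\[
 s\le\sum_{j=1}^L\Bigl\lfloor\frac{L-j}2\Bigr\rfloor
  =\Bigl\lfloor\frac{(L-1)^2}4\Bigr\rfloor .
\]
Hence $L\ge2\sqrt s+1$. Lowering $r_i$ by one divides the product by
$1+2/(L-2)\le\gamma_s$.
\end{proof}

\begin{lemma}[Comparison of constants]\label{lem:constants}
For $n\ge1$, $\Gamma_n\le\min\{e^{2\sqrt n},M_{n+1}\}$.
\end{lemma}
\begin{proof}
Since $\log\gamma\le(\gamma-1)/\sqrt\gamma$ for $\gamma\ge1$,
\[
 \log\gamma_k\le\frac2{\sqrt{4k-1}}\le\frac2{\sqrt k+\sqrt{k-1}}
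 =2\sqrt k-2\sqrt{k-1}.
\]
Summing proves the first bound.

For the second, we first show that $M_k\le kp(k)$ for $k\ge2$. By
\eqref{eq:M}, $M_k-1$ counts pairs consisting of a partition of some
$s<k$ and a marked cell in a row of length $k-s$. Insert this row into
the diagram of the partition, below any rows of equal length. The result
is one of the $kp(k)$ diagrams of size $k$ with a marked cell, and
removing the marked row recovers the pair. The single column with its
top cell marked is never obtained, so $M_k-1<kp(k)$.

Formula \eqref{eq:M} now gives $M_{k+1}-2M_k+M_{k-1}=p(k)\ge M_k/k$.
Thus $\rho_k=M_{k+1}/M_k$ satisfies
$\rho_k-1\ge1/k+1-1/\rho_{k-1}$ for $k\ge2$. Suppose that
$\rho_{k-1}\ge\gamma_{k-1}$, and put $y=\sqrt k$. Using
$2\sqrt{k-1}\le2y-1/y$,
\[
 \rho_k-1\ge\frac1k+\frac2{2\sqrt{k-1}+1}
 \ge\frac{2}{2y^2+y-1}+\frac{2y}{2y^2+y-1}=\frac2{2y-1}.
\]
So $\rho_k\ge\gamma_k$. Finally, $(M_2,M_3,M_4)=(4,8,15)$, while
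$\Gamma_1=3$, $\Gamma_2<7$, and $\gamma_3<15/8=\rho_3$. This proves the
bound for $n=1,2$ and gives $\rho_k\ge\gamma_k$ for all $k\ge3$, which
proves the rest.
\end{proof}

\subsection{Evaluation and bit complexity}\label{sec:algorithm}
All suffixes containing a one end at the same age $j$. A backward scan
therefore needs only the two counters for that age.

\paragraph{Algorithm 1: compute the predictor.}
The input is $x_1^n$, and $j=0$ means that no one has been read yet.
\begin{enumerate}
\item Set $j,c,r\leftarrow0$ and $S\leftarrow1/(n+2)$.
\item \textbf{For} $t=1,\ldots,n$:
 \begin{enumerate}
 \item If $x_{n-t+1}=1$ and $j=0$, set $j\leftarrow t$ and
  $b\leftarrow t$. Otherwise, if $x_{n-t+1}=1$, set
  \[
   r\leftarrow r+\ind_{\{t-b\ge j\}},\qquad
   c\leftarrow c+\ind_{\{t-b=j\}},\qquad b\leftarrow t.
  \]
 \item Add $1/(n+2-t)$ to $S$ if $j=0$, and add $(2c+1)/(2r+j+2)$ if $j>0$.
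 \end{enumerate}
\item Return $q_n(1\mid x_1^n)=S/(n+1)$.
\end{enumerate}
Each newly completed gap has length $t-b$, so the counters in step 2(b)
are $c^{(t)},r^{(t)}$ once $j>0$. Store $S$ as an unreduced fraction.
Every summand has numerator and denominator at most $2n+2$, so those of
$S$ have $O(n\log(n+1))$ bits. Each iteration uses a bounded number of
additions and multiplications, and each multiplication has a factor of
$O(\log(n+1))$ bits. Schoolbook arithmetic gives the costs stated in
Theorem~\ref{thm:main}.

\section{Risk of the predictor}
We use the suffix-averaging argument of \cite{hjana23,hjw24}. Comparing
directly with an oracle that knows the true age avoids a separate
estimate of the memory term in \cite{hjw24}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $P\in\R$ with gap law $\mu$, and put $N=n+1$. Let
$h_j=\mu(j)/R_\mu(j)$, with $h_j=1$ if $R_\mu(j)=0$. Realize $P$ by the
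usual age chain. Draw $A_1$ from $\pi_j=R_\mu(j)/m_\mu$. Given the past
and $A_t=j$, let $(X_t,A_{t+1})$ be $(1,1)$ with probability $h_j$ and
$(0,j+1)$ otherwise. The chain is stationary because
$\pi_j(1-h_j)=\pi_{j+1}$ and $\sum_j\pi_jh_j=\pi_1$. From state $j$, the
next one comes at the $a$th step with probability
$\mu(j+a-1)/R_\mu(j)$. This equals $\mu(a)$ for $j=1$ and averages to
$R_\mu(a)/m_\mu$ under $\pi$, so $X$ has law $P$.

Put $\ell_t=h_{A_t}^{X_t}(1-h_{A_t})^{1-X_t}$. After the first one, $A_t$
is the age defined in Section~\ref{sec:hazard}, and the earlier $\ell_t$
are at most one. Hence $\prod_{t=1}^N\ell_t\le\Lambda_h(X_1^N)$. Since
conditioning reduces entropy and the chain is stationary,
\begin{equation}
 H(X_N\mid X_1^n)\ge H(X_N\mid X_1^n,A_N)=-\E\log\ell_N
 \ge-\frac1N\E\log\Lambda_h(X_1^N).                    \label{eq:oracle}
\end{equation}
Jensen's inequality in \eqref{eq:average}, followed by a shift of each
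suffix to the start of the sequence, gives
\begin{equation}
 -\E\log q_n(X_N\mid X_1^n)
 \le-\frac1N\sum_{t=0}^n\E\log Q_N(X_{t+1}\mid X_1^t)
 =-\frac1N\E\log Q_N(X_1^N).                           \label{eq:loss}
\end{equation}
The risk is the left side of \eqref{eq:loss} minus the left side of
\eqref{eq:oracle}. By \eqref{eq:counts} and Lemmas~\ref{lem:telescope}
and~\ref{lem:product},
\[
 {\cal L}_n(P,q_n)\le\frac1N\E\log\frac{\Lambda_h(X_1^N)}{Q_N(X_1^N)}
 \le\frac{\log\Gamma_n+\log(n+2)}{n+1}.
\]
Lemma~\ref{lem:constants} gives the stated risk, and
Section~\ref{sec:algorithm} gives the stated cost.
\end{proof}

\section{Failure of age-independent smoothing}
This section is not needed for Theorem~\ref{thm:main}. It shows that
ordinary add-half smoothing would not suffice.
\begin{proposition}
If the denominator $2r+j+2$ in \eqref{eq:code} is replaced by $2r+2$, the
worst-case risk of \eqref{eq:average} does not tend to zero.
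\end{proposition}
\begin{proof}
Let every gap have length $n\ge2$. The history contains exactly one
renewal, and the age $j$ of position $n+1$ is uniform on
$\{1,\ldots,n\}$. Each of the $n+1-j$ suffixes containing the renewal
predicts $1/2$. For $j\le n/2$ the average is thus at least $1/4$,
although the next symbol is surely zero. The risk is at least
$n^{-1}\lfloor n/2\rfloor\log(4/3)$.
\end{proof}

\section{Prior work and scope}\label{sec:prior}
\subsection{Type-based renewal codes}
Csisz\'ar and Shields \cite{cs96} found the $\sqrt N$ order of renewal
redundancy, bounding it above by counting types. Flajolet and Szpankowski
\cite{fs02} determined the leading constant of the worst-case redundancy.
The closest work is that of Chen and Ma \cite{cm26}, to whom
polynomial-time minimax prediction is due. They sum the type-uniform code
over completions using a censored prefix identity, marked bivariate
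generating functions, and deletion updates shared among suffixes. They
also point out that any efficiently evaluable code of redundancy
$O(\sqrt N)$ would serve.

Rule \eqref{eq:code} is such a code, and it makes all three devices
unnecessary. Partitions appear here only to compare our bound with
theirs. The insertion argument in Lemma~\ref{lem:constants} is a weak
form of the classical identity $kp(k)=\sum_{i=1}^k\sigma(i)p(k-i)$, where
$\sigma$ is the divisor sum. Our predictor differs from theirs, and we
neither use nor reprove their Theorem~2 on evaluating type-uniform
marginals.

\subsection{Hazard estimates and stick-breaking priors}
Han, Jiang, and Wu \cite[Section 1.1]{hjw24} suggested predicting with an
empirical hazard, and noted the difficulty of analyzing it for
unrestricted $\mu$. Formula \eqref{eq:q} is a smoothed and averaged form
of that suggestion. The average over suffixes comes from
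\cite{hjana23,hjw24}.

The second case of \eqref{eq:code} is the posterior mean under
independent priors $h_j\sim\mathrm{Beta}(1/2,(j+1)/2)$. Independent beta
hazards are classical in Bayesian survival analysis \cite{hjort90}. These
particular parameters give the stick-breaking weights of the Pitman--Yor
distribution with both parameters $1/2$ \cite{py97}. Santhanam, Sarwate,
and Woo \cite{ssw14} studied the redundancy of Pitman--Yor predictors for
patterns, where symbol labels are discarded. Here the labels matter,
since the $j$th weight is the probability of a gap of length $j$. We know
of no earlier renewal redundancy bound for this prior.

\subsection{Sequential coding}
Context-tree weighting is sequential and efficient, but its redundancy on
renewal processes has order $\sqrt N\log N$ \cite{gar06}. A small change
to \eqref{eq:code} gives a horizon-free code without the extra logarithm.
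Use $1/(t+2)$ in the first case, so that a first one at position $a$ has
mass $1/(a(a+1))$ and $0^N$ has mass $1/(N+1)$. Since
$P(x)\le\Lambda_h(x)$, the same lemmas show that the resulting law $Q$
satisfies
\[
 P(x)\le N(N+1)e^{2\sqrt N}Q(x)
 \qquad(P\in\R,\ N\ge1,\ x\in\{0,1\}^N).
\]
With two counters per age, it costs $O(1)$ arithmetic operations per
symbol. This is a cumulative guarantee. The single-step guarantee of
Theorem~\ref{thm:main} uses the suffix average, which we recompute for
each $n$. We do not claim that the constant $2$ is optimal.

\end{document}
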